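# ON COMPUTING CIRCUITS OF SUMS AND INFIMAL CONVOLUTIONS OF CONVEX PIECEWISE–LINEAR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the evaluation, at a given point, of nested sums and infimal convolutions of convex piecewise–linear functions on the reals when subexpressions may be shared, so that the expression is a circuit. The input functions have bounded effective domains and integer data written in binary. We show that this problem is PSPACE–complete, even if the only input is the function $x$ on $[0,1]$. We also classify it by *convolution depth*, the largest number of convolutions on a path of the circuit, not counting those that have an input as an operand. For every fixed $d\ge 0$, evaluation at depth $d$ is equivalent, under polynomial time Turing reductions, to level $d+1$ of the counting hierarchy. As an application, we show that the linear cost network flow problem is PSPACE–complete on series–parallel networks described by straight–line programs, even with unit capacities and unit costs. Such hardness was previously known for hierarchically described general networks.

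**KEY WORDS:** Infimal convolution, circuit evaluation, counting hierarchy, polynomial space, series–parallel graphs, linear cost network flow.

## 1 Introduction

A Boolean expression can be evaluated in linear time, and so can a Boolean circuit, in which the result of a subexpression may be used many times. Tseng and Luo [TsL90] studied the counterpart of expression evaluation in which the truth values are convex piecewise–linear functions on the reals, and AND and OR are replaced by pointwise sum and infimal convolution. They showed that an expression with $N$ breakpoints in its inputs can be evaluated in $O(N\log^2N)$ time. The counterpart of *circuit* evaluation seems not to have been considered. It arises whenever a series–parallel network is assembled from copies of modules that are in turn assembled from copies of smaller modules. The number of breakpoints may now be exponential in the number of gates, so the output cannot be listed. Its value at a given point, however, has only polynomially many digits. How hard is it to find that value?

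We answer this question for inputs with bounded effective domains and integer data in binary. The problem is PSPACE–complete, even for circuits generated by a single linear function (Proposition 6.1). Its difficulty is governed by the convolutions of two *computed* functions. If at most $d$ of these occur on any path, for a fixed $d$, then evaluation is Turing equivalent to level $d+1$ of the counting hierarchy (Proposition 5.1). Thus each such convolution is worth one counting quantifier. We deduce that, for series–parallel networks with unit capacities and costs given by straight–line programs, it is PSPACE–complete to bound the cost of a flow, or to decide whether two networks have the same cost function. A similar result holds for covering a permutation by increasing subsequences.

For series–parallel networks listed arc by arc, the flow problem is solvable in $O(m\log m)$ time, where $m$ is the number of arcs [BoT93], and it lies in NC [JaC93]. For succinct descriptions, the closest result that we know is due to Lengauer and Wagner [LeW92], who proved that maximum flow is PSPACE–hard on hierarchically described general graphs. On series–parallel networks, by contrast, maximum flows and shortest paths can be computed module by module in polynomial time. Halman et al. [HKM09] proved #P–hardness for a stochastic inventory problem. With piecewise–linear costs, its dynamic programming recursion is, up to scaling, a circuit of convolution depth zero, so the case $d=0$ of our lower bound is known in substance. Counting classes also arise in the evaluation of numerical expressions compressed by string grammars [GHLN18]. The idea of tabulating subset sums in an exponentially long object with a short description comes from work on compressed strings (see [Loh11]).

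Our lower bounds rest on storing an arbitrary table of integers as a small perturbation of an arithmetic progression of slopes. Adding a function to a translate of itself adds entries of the table in pairs. An infimal convolution merges two sorted lists of slopes, and a suitable merge replaces every entry of the table at once by its median with two constants. This acts as exponentially many threshold gates.

## 2 Problem Description

Throughout, a *c. p. l. function* is a convex piecewise–linear function $f:\Re\mapsto(-\infty,+\infty]$ whose effective domain $\operatorname{dom}f$ is a nonempty bounded closed interval, and whose breakpoints (endpoints included), slopes and values at breakpoints are integers. [Rational data reduce to this case by rescaling the two axes.] We write
$$(f\,\square\, g)(x)=\inf_{u}\{f(u)+g(x-u)\},\qquad f^*(s)=\sup_x\{sx-f(x)\}$$
for the infimal convolution and the conjugate. The symbol $\chi(\cdot)$ stands for $1$ if the enclosed condition holds and for $0$ otherwise.

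For an integer $i$, let $\Delta f(i)$ be the right slope of $f$ at $i$. This is $f(i+1)-f(i)$ if both values are finite, $-\infty$ if $i$ lies to the left of $\operatorname{dom}f$, and $+\infty$ if $i$ lies at or beyond its right endpoint. The finite values of $\Delta f$, in order, form the *slope sequence* of $f$. The following facts are standard (cf. [TsL90, Sec. 2]).

**Observation 2.1.** Let $f$ and $g$ be c. p. l. functions.

(a) If their domains meet, then $f+g$ is c. p. l., its domain is their intersection, and $\Delta(f+g)(i)=\Delta f(i)+\Delta g(i)$ wherever both terms are finite.

(b) The function $f\,\square\,g$ is c. p. l. with domain $\operatorname{dom}f+\operatorname{dom}g$. Its slope sequence is the sorted merge of those of $f$ and $g$, and its value at an integer is the sum of the values of $f$ and $g$ at the integers reached by the corresponding initial part of the merge.

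(c) In particular, if the integers $p\in\operatorname{dom}f$ and $q\in\operatorname{dom}g$ satisfy
$$\max\{\Delta f(p-1),\Delta g(q-1)\}\le\min\{\Delta f(p),\Delta g(q)\},\tag{2.1}$$
then $\Delta(f\,\square\,g)(p+q)$ equals the right hand side of (2.1).

A *circuit* is a sequence of *gates* $g_1,\dots,g_n$. Each $g_i$ is either an *input*, that is, a c. p. l. function listed by its breakpoints and its values there, or is one of $g_j+g_k$ and $g_j\,\square\,g_k$ with $j,k<i$. The *output* is $g_n$. All numbers are written in binary. Given a circuit and integers $x$ and $v$, the *value problem* asks whether $g_n(x)\le v$, and the *slope problem* asks whether $\Delta g_n(x)\ge v$.

If $B$ bounds the magnitudes of the breakpoints, slopes and finite values of the inputs, then $2^iB$ bounds those of $g_i$. The domains of all gates can be found in polynomial time by Observation 2.1. We may assume that the output depends on every gate and that no domain is empty, since otherwise the output is identically $+\infty$.

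A convolution gate is *serial* if at least one of its operands is an input. [Translation is a serial convolution, as is every convolution in the serially nested expressions of [TsL90, Sec. 5].] The *convolution depth* of a circuit is the largest number of non–serial convolutions on a path from an input to the output. Sums are not restricted.

The levels of the *counting hierarchy* are $\mathsf C_0=\mathsf P$ and $\mathsf C_{k+1}=\mathsf{PP}^{\mathsf C_k}$. Let $\mathsf F_k$ be the class of integer–valued functions computable in polynomial time with an oracle in $\mathsf C_k$. We use two known facts.

**Observation 2.2** ([Wag86], [Tor91]). For $k\ge1$, a language is in $\mathsf C_k$ if and only if there are a polynomial $p$ and a polynomial time predicate $\Phi$ such that $w$ is in the language exactly when
$$\mathsf Mz^k\cdots\mathsf Mz^1\ \Phi(w,z^1,\dots,z^k).$$
Here $\mathsf Mz$ means "for more than half of the $z\in\{0,1\}^{p(|w|)}$."

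**Observation 2.3.** If $F\in\mathsf F_k$ and $p$ is a polynomial, then the sum of $F(w,z)$ over all $z\in\{0,1\}^{p(|w|)}$, as a function of $w$, is in $\mathsf F_{k+1}$. [The positive and negative terms each sum to a #P function relative to the oracle, and $\mathsf P^{\#\mathsf P}=\mathsf P^{\mathsf{PP}}$ relative to every oracle.]

Hardness is meant with respect to polynomial time many–one reductions unless stated otherwise.

## 3 Storing a Table in the Slopes

In this section we describe the functions from which our hard circuits are built, and the way in which they hold data.

### 3.1 Arcs and Staircases

For integers $L\ge1$ and $c\ge0$, the *arc* $A[L,c]$ is the function equal to $cx$ on $[0,L]$ and to $+\infty$ elsewhere. It is the cost function of an arc with capacity $L$ and cost $c$. An *arc circuit* is a circuit whose inputs are all arcs. Each of its gates $f$ has a domain of the form $[0,R]$, vanishes at $0$, and has nonnegative slopes. Hence the slope sequence of $f\,\square\,A[a,0]$ is that of $f$ preceded by $a$ zeros. [When $a=0$, this convolution is simply omitted.]

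**Proposition 3.1** *Given integers $e,p,L\ge1$ and $c,\alpha\ge0$, we can construct in polynomial time an arc circuit of convolution depth zero whose output has domain $[0,L]$ and slopes*
$$\alpha+c\cdot\#\{j\ge0: e+pj\le i\},\qquad i=0,\dots,L-1.\tag{3.1}$$

**Proof:** Let
$$G_0=A[e,0]\,\square\,A[L,c],\qquad G_{r+1}=G_r+(G_r\,\square\,A[2^rp,0]).$$
By induction, $G_r$ has domain $[0,e+L]$, and its slope at $i$ is $c$ times the number of $j\in\{0,\dots,2^r-1\}$ with $e+pj\le i$. For $r=\lceil\log_2L\rceil$, the function $G_r+A[L,\alpha]$ has the required form. Every convolution used is serial. **Q.E.D.**

We need two consequences. First, taking $(e,p,c,\alpha)=(1,1,K,0)$ gives a function $Q[K,R]$ on $[0,R]$ with
$$\Delta Q[K,R](i)=Ki.\tag{3.2}$$
Second, let $\mu\ge0$ and $Y\ge1$. Adding the functions obtained from $(1,2,1,\mu)$ and $(2,2,Y-1,0)$, both with $L=2\tau+2$, gives a function $W=W[\mu,Y,\tau]$ with
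$$\Delta W(2t)=\mu+Yt,\qquad \Delta W(2t+1)=\mu+Yt+1,\qquad t=0,\dots,\tau.\tag{3.3}$$
Both $Q$ and $W$ have convolution depth zero.

### 3.2 Tables

A *table* is a map $T$ from $\{0,\dots,\tau\}$ to the nonnegative integers. We say that $f$ *carries* $T$ with parameters $(o,X,y,Y)$, where $o,y\ge0$ and $X,Y\ge1$ are integers, if
$$\Delta f(o+Xt)=y+Yt+T(t),\qquad t=0,\dots,\tau.\tag{3.4}$$
Nothing is required of the other slopes of $f$. The table need not be monotone, because the term $Yt$ absorbs its decreases.

Our starting table has a single nonzero entry. For $1\le b<\tau$, let
$$f_0=\Big(Q[1,\tau]+\big(A[b,0]\,\square\,A[\tau,1]\big)\Big)\,\square\,A[1,b+1].\tag{3.5}$$
The function in the large parentheses has slope sequence $0,\dots,b-1,b+1,\dots,\tau$, and the last convolution inserts a second copy of $b+1$. Thus $\Delta f_0(i)=i+\chi(i=b)$ for $0\le i\le\tau$. In other words, $f_0$ carries $\chi(t=b)$ with parameters $(0,1,0,1)$. Its convolution depth is zero.

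## 4 Adding and Thresholding the Entries of a Table

The next proposition is the main step of the lower bounds.

**Proposition 4.1** *Let $f$ be the output of an arc circuit, with domain $[0,R]$. Suppose that $f$ carries a table $T$ on $\{0,\dots,\tau\}$ with parameters $(o,X,y,Y)$.*

(a) *For any integer $a\in[0,\tau]$, the function $f+(f\,\square\,A[Xa,0])$ carries the table $T(t)+T(t+a)$ on $\{0,\dots,\tau-a\}$, with parameters $(o+Xa,\,X,\,2y+Ya,\,2Y)$.*

(b) *Let $m$ and $K$ be integers with $1\le m\le K$ and $T\le K$, and put $\hat y=y+Ko$ and $\hat Y=Y+KX$. Then*
$$(f+Q[K,R])\ \square\ W[\hat y+m-1,\hat Y,\tau]\tag{4.1}$$
*carries the table $\chi(T(t)\ge m)$ on $\{0,\dots,\tau\}$, with parameters $(o+1,\,X+2,\,\hat y+m-1,\,\hat Y)$.*

**Proof:** (a) At $i=o+X(t+a)$, the slope of $f$ is $y+Y(t+a)+T(t+a)$. The slope of $f\,\square\,A[Xa,0]$ there is $\Delta f(i-Xa)=y+Yt+T(t)$. Adding the two gives the claim.

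(b) Let $h=f+Q[K,R]$, and let $W$ be the second operand in (4.1). Fix $t$, and put
$$p_t=o+Xt,\qquad M=\hat y+\hat Yt+m.$$
By (3.2) and (3.4),
$$\Delta h(p_t)=M-m+T(t).\tag{4.2}$$
Since $f$ is convex, consecutive slopes of $h$ differ by at least $K$. Using $0\le T(t)\le K$ and $1\le m\le K$, we obtain
$$\Delta h(p_t-1)\le M-1,\qquad \Delta h(p_t+1)\ge M.\tag{4.3}$$
[These bounds also hold if the slopes in question are infinite.] By (3.3), $\Delta W(2t)=M-1$ and $\Delta W(2t+1)=M$. We apply Observation 2.1 (c) to $h$ and $W$.

**Case 1** $T(t)\ge m$. Take $p=p_t$ and $q=2t+1$. The slopes $\Delta h(p-1)$ and $\Delta W(q-1)$ are at most $M-1$, while $\Delta h(p)\ge M$ and $\Delta W(q)=M$. Hence the slope of $h\,\square\,W$ at $p+q$ is $M$.

**Case 2** $T(t)\le m-1$. Take $p=p_t+1$ and $q=2t$. The slopes $\Delta h(p-1)$ and $\Delta W(q-1)$ are again at most $M-1$, while $\Delta h(p)\ge M$ and $\Delta W(q)=M-1$. Hence the slope of $h\,\square\,W$ at $p+q$ is $M-1$.

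In both cases $p+q=o+1+(X+2)t$, and the slope there is $(\hat y+m-1)+\hat Yt+\chi(T(t)\ge m)$. **Q.E.D.**

Part (a) uses no non–serial convolution, and part (b) uses exactly one.

## 5 Circuits of Bounded Convolution Depth

We can now determine the complexity of evaluation at each fixed depth.

**Proposition 5.1** *Fix $d\ge0$. For circuits of convolution depth at most $d$, the value of the output at a given integer can be computed in polynomial time with an oracle in $\mathsf C_{d+1}$. The slope problem for these circuits is $\mathsf C_{d+1}$–hard, even for arc circuits with only $d$ non–serial convolutions in all.*

A slope is the difference of two values, so evaluation at depth $d$ is Turing equivalent to the complete problems of $\mathsf C_{d+1}$. It also follows that convolution depth cannot be lowered efficiently unless the counting hierarchy collapses. Indeed, a polynomial time conversion of circuits of depth $d+1$ into equivalent circuits of depth $d$ would give $\mathsf C_{d+2}\subseteq\mathsf P^{\mathsf C_{d+1}}$, and hence $\mathsf C_{d+3}=\mathsf C_{d+2}$.

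We prove the upper bound in Subsection 5.1 and the lower bound in Subsections 5.2 and 5.3.

### 5.1 An Algorithm with a Counting Oracle

The point is that a serial convolution is described by polynomially many numbers. Let $g=f\,\square\,\varphi$, where $\varphi$ is an input with breakpoints $e_0<\dots<e_r$ and slope $c_l$ on $[e_{l-1},e_l]$. Define the *insertion points* of this gate by
$$\xi_l=\min\{i\in\operatorname{dom}f\cap\mathbb Z:\Delta f(i)\ge c_l\},\qquad l=1,\dots,r.$$
If ties in the merge are broken in favor of $\varphi$, then the $l$th piece of $\varphi$ occupies the interval $[\xi_l+e_{l-1},\,\xi_l+e_l]$. By Observation 2.1 (b), every integer $x\in\operatorname{dom}g$ therefore satisfies $g(x)=\varphi(u)+f(x-u)$, where
$$u=e_0+\sum_{l=1}^r\min\big\{e_l-e_{l-1},\ \max\{0,\ x-\xi_l-e_{l-1}\}\big\}.\tag{5.1}$$

Call a gate *basic* if it is an input or a non–serial convolution. Suppose that the insertion points of all serial convolutions among $g_1,\dots,g_i$ are known. Then the value of each non–basic gate among these, at an integer of its domain, is the sum of the values of its two operands at integers computable in polynomial time. Expanding repeatedly gives
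$$g_i(x)=\sum_{\pi}g_{j(\pi)}(x_\pi).\tag{5.2}$$
Here $\pi$ ranges over the sequences of operand choices that start at $g_i$ and stop on first reaching a basic gate $g_{j(\pi)}$. The argument $x_\pi$ is computable in polynomial time from $x$, $\pi$ and the insertion points. Each $\pi$ can be encoded by a unique string of $n$ bits, with all other strings contributing zero.

**Algorithm 1.**

**Input:** A circuit $g_1,\dots,g_n$ of convolution depth at most $d$, and an integer $x$.

**Output:** $g_n(x)$.

**Step 0.** Compute the domains of all gates. If $x\notin\operatorname{dom}g_n$, return $+\infty$.

**Step 1.** Take the serial convolutions $f\,\square\,\varphi$ in the order in which they occur. Find the insertion points of each by bisection, evaluating the earlier gate $f$ by (5.2).

**Step 2.** Return $g_n(x)$, evaluated by (5.2).

We show by induction on $d$ that this computation is in $\mathsf F_{d+1}$. First, the values of the basic gates are in $\mathsf F_d$. This is clear for inputs, which are the only basic gates when $d=0$. If $d\ge1$, then the operands $g_j,g_k$ of a non–serial convolution have depth at most $d-1$, so their values are in $\mathsf F_d$ by induction. The convex function $u\mapsto g_j(u)+g_k(x-u)$ can then be minimized over its integer domain by bisection.

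By Observation 2.3, the sum (5.2), as a function of the circuit, $i$, $x$ and the insertion points, is in $\mathsf F_{d+1}$. Algorithm 1 evaluates polynomially many such sums. This proves the upper bound.

### 5.2 Subset Sum with Counting Quantifiers

An instance of our source problem consists of an integer $b\ge1$, vectors $a^1,\dots,a^k$ of nonnegative integer *weights*, and integer thresholds $m_1,\dots,m_k$. The vector $a^j$ has $n_j$ components, and $1\le m_j\le2^{n_j}$. For integers $t\ge0$, define $T_0(t)=\chi(t=b)$ and
$$S_j(t)=\sum_{z\in\{0,1\}^{n_j}}T_{j-1}(t+a^j\cdot z),\qquad T_j(t)=\chi(S_j(t)\ge m_j),\qquad j=1,\dots,k.\tag{5.3}$$

**Proposition 5.2** *Deciding whether $T_k(0)=1$ is $\mathsf C_k$–hard for each fixed $k\ge1$, and is PSPACE–hard if $k$ is part of the input.*

**Proof:** We use the usual packing of equations into digits [Kar72]. Consider a sentence of the form "for at least $m_k$ values of $z^k$, …, for at least $m_1$ values of $z^1$, $\phi(z^1,\dots,z^k)$ holds," where the $z^j$ are blocks of Boolean variables and $\phi$ is a circuit of NAND gates. Deciding such sentences is $\mathsf C_k$–hard for fixed $k$ by Observation 2.2. It is PSPACE–hard for unrestricted $k$, because blocks of one variable with thresholds $1$ and $2$ express $\exists$ and $\forall$ [StM73].

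For each NAND gate, with operands $\alpha$ and $\beta$, introduce a 0–1 variable $\gamma$ for its result, a further 0–1 variable $\sigma$, and the equation
$$\alpha+\beta+2\gamma+\sigma=3.$$
For given $\alpha,\beta\in\{0,1\}$ this has exactly one solution, and in it $\gamma=\mathrm{NAND}(\alpha,\beta)$. Add an equation stating that the result of the last gate is $1$. An assignment to $z^1,\dots,z^k$ extends to exactly one solution of this system if it satisfies $\phi$, and to none otherwise.

Both sides of every equation lie between $0$ and $5$. Multiplying the equations by distinct powers of $6$ and adding them therefore gives a single equivalent equation. Put the new variables into the innermost block $z^1$, keeping $m_1$ unchanged. The equation then reads $\sum_ja^j\cdot z^j=b$. By induction on $j$, the number $T_j(\sum_{i>j}a^i\cdot z^i)$ is the truth value of the subformula formed by the innermost $j$ quantifiers. Thus $T_k(0)$ is the truth value of the sentence. **Q.E.D.**

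### 5.3 The Lower Bound

Given an instance of (5.3), let $K=2^{\max_jn_j}$, and let $\tau_0$ be $b+1$ plus the sum of all the weights. Start from the function (3.5) with $\tau=\tau_0$, which carries $T_0$. For $j=1,\dots,k$, do the following.

1. Apply Proposition 4.1 (a) once for each weight in $a^j$. This turns a function carrying $T_{j-1}$ into one carrying $S_j$.
2. If $j<k$, apply Proposition 4.1 (b) with $m=m_j$. Since $S_j\le K$, this gives a function carrying $T_j$.

Each weight shortens the table by its own size, so the choice of $\tau_0$ makes every application legitimate. We always have $X\le2k-1$. Each application multiplies the largest of $o,y,Y,R$ by at most $O(kK\tau_0)$, and the number of applications is polynomial. Hence all parameters have polynomially many digits, and by Proposition 3.1 the whole circuit is constructed in polynomial time, even if $k$ is part of the input.

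The result is an arc circuit with $k-1$ non–serial convolutions. Its output $f$ carries $S_k$ with known parameters $(o,X,y,Y)$, so
$$T_k(0)=1\iff\Delta f(o)\ge y+m_k.\tag{5.4}$$
Taking $k=d+1$ completes the proof of Proposition 5.1. **Q.E.D.**

## 6 PSPACE–Completeness in the Unrestricted Case

Call an arc circuit *balanced* if the two operands of every sum have the same domain, and call it a *unit circuit* if all its inputs equal $A[1,1]$.

**Proposition 6.1** *With no bound on the convolution depth, the value problem and the slope problem are PSPACE–complete. They remain so for balanced unit circuits.*

Membership in PSPACE is routine. To evaluate a sum at an integer $x$, evaluate its two operands in turn. To evaluate a convolution, try all integer splittings of $x$ within the domains. The recursion has depth at most $n$ and keeps a constant number of integers of polynomial length at each level.

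The slope problem for arc circuits is PSPACE–hard by (5.4) and Proposition 5.2. The next two subsections transfer this to values and to unit circuits.

### 6.1 From Slopes to Values

A circuit cannot subtract two values. We instead use conjugation, which plays the part of negation.

Let $f$ be as in (5.4), with domain $[0,R]$. Put $h=f+Q[K,R]$ and $\theta=y+Ko+m_k$. By (4.2) and (4.3) with $t=0$, we have $\Delta h(o-1)<\theta$, and $\Delta h(o)\ge\theta$ holds exactly when $T_k(0)=1$. Now $h(o)+h^*(\theta)\ge o\theta$, with equality if and only if $\Delta h(o-1)\le\theta\le\Delta h(o)$. Therefore
$$T_k(0)=1\iff h(o)+h^*(\theta)\le o\theta.\tag{6.1}$$

Form a new arc circuit from that of $h$ by interchanging $+$ and $\square$, and by replacing each input $A[L,c]$ with $A[c,0]\,\square\,A[\theta,L]$. We claim that the gate $\bar g$ corresponding to a gate $g$ agrees with $g^*$ on $[0,\theta]$.

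For inputs this holds because $A[L,c]^*(s)=L\max\{0,s-c\}$. For the other gates we use
$$(g_j\,\square\,g_k)^*=g_j^*+g_k^*,\qquad (g_j+g_k)^*=g_j^*\,\square\,g_k^*,$$
which are valid for polyhedral convex functions whose domains meet [Roc70, Theorems 16.4 and 20.1]. The first identity settles the case of a convolution. For the second, note that $g_j^*$ and $g_k^*$ are nondecreasing and vanish on $(-\infty,0]$. Hence, for $s\in[0,\theta]$, the infimum of $g_j^*(u)+g_k^*(s-u)$ is attained with $0\le u\le s$. By induction, it equals $(\bar g_j\,\square\,\bar g_k)(s)$. This proves the claim.

The arc circuit
$$F=(h\,\square\,A[\theta,0])+(\bar h\,\square\,A[o,0])$$
now satisfies $F(o+\theta)=h(o)+h^*(\theta)$. By (6.1), the value problem for arc circuits is PSPACE–hard.

### 6.2 Reduction to a Single Input

The following normal form completes the proof of Proposition 6.1.

**Proposition 6.2** *Given an arc circuit whose output $f$ has domain $[0,R]$, we can construct in polynomial time an integer $\kappa\ge1$ and a balanced unit circuit whose output $\tilde f$ satisfies $\tilde f(x)=f(x)+\kappa x$ on $[0,R]$.*

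**Proof:** We make three passes over the gates.

First we balance the sums. Let $C$ be an upper bound on all slopes of all the original gates. Before each sum whose operands have domains of different lengths, convolve the shorter operand with $A[\ell,C]$, where $\ell$ is the difference in length. By induction, the new slope sequence of each gate is the old one followed by terms that are at least $C$. For a convolution, this holds because the old terms come first in the merge. For a sum, it holds because every new term has one summand at least $C$ and the other nonnegative.

Next we make all costs positive, raising all slopes of each gate by a known constant. Replace each input $A[L,c]$ by $A[L,c+1]$, whose constant is $1$. At a sum, the constants add. At a convolution whose operands have constants $\kappa'<\kappa''$, first add $A[L,\kappa''-\kappa']$ to the operand with constant $\kappa'$, where $[0,L]$ is its domain. Once the two constants are equal, the convolution has that same constant. The circuit stays balanced.

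Finally, for $c\ge1$, we obtain $A[1,c]$ from $A[1,1]$ by $O(\log c)$ balanced sums, and $A[L,c]$ from $A[1,c]$ by $O(\log L)$ convolutions, using binary expansions.

All lengths and constants at most double from one gate to the next, so they have polynomially many digits. **Q.E.D.**

[The last pass introduces non–serial convolutions, so we make no claim about unit circuits of fixed depth.]

### 6.3 Application to Hierarchical Series–Parallel Networks

A *straight–line program* for a series–parallel network is a list of directed networks, each with a source and a sink. Each is either a single arc from the source to the sink, or the series or parallel join of fresh copies of two earlier networks. The program describes the last network in the list. The *cost function* of a network gives the least cost of sending $x$ units from the source to the sink. A series join adds cost functions and a parallel join convolves them [TsL90, Sec. 6.1]. Hence programs whose arcs have unit capacity and unit cost are exactly the unit circuits.

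**Proposition 6.3** *For series–parallel networks with unit capacities and unit costs, given by straight–line programs, the following problems are PSPACE–complete:*

(a) *Given $x$ and $v$ in binary, are there $x$ arc–disjoint paths from the source to the sink with at most $v$ arcs in total?*

(b) *Do two given networks have the same cost function?*

**Proof:** By the integrality of optimal flows, (a) is the value problem for unit circuits. Problem (b) is in PSPACE because we can compare the two functions at each integer in turn.

For the hardness of (b), apply Proposition 6.2 to the circuit in (5.4), and recall that PSPACE is closed under complement. It is then PSPACE–hard to decide whether $\Delta f(o)\le\theta$, where $f$ is the output of a unit circuit with domain $[0,R]$, $0\le o<R$ and $\theta\ge1$. Let
$$H=A[o+1,1]\,\square\,A[R,2],$$
$$F_1=(f+H)\,\square\,A[1,\theta+2],\qquad F_2=(f\,\square\,A[1,\theta])+H.$$
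The last pass in the proof of Proposition 6.2 turns these into unit circuits for the same functions.

Suppose that $\Delta f(o)\le\theta$. Then $F_1$ and $F_2$ have the same slope sequence. It consists of $\Delta f(i)+1$ for $0\le i\le o$, followed by the merge of $\theta+2$ with the numbers $\Delta f(i)+2$ for $o<i<R$. Hence $F_1=F_2$.

Suppose instead that $\Delta f(o)\ge\theta+1$. Then, in both convolutions, the inserted slope can be placed among the first $o+1$ terms. This gives
$$F_1(o+1)=f(o)+o+\theta+2,\qquad F_2(o+1)=f(o)+o+\theta+1,$$
so $F_1\ne F_2$. **Q.E.D.**

The hardness concerns exact answers. For arc circuits, the familiar rounding of intermediate results (as in [HKM09]) gives a fully polynomial approximation scheme. [See [MHS98] for approximation schemes for other PSPACE–hard hierarchical problems.]

**Proposition 6.4** *Given an arc circuit with output $f$ and a rational $\epsilon\in(0,1]$, we can list, in time polynomial in the input length and $1/\epsilon$, the breakpoints and slopes of a function $\hat f$ with the same domain such that $f\le\hat f\le(1+\epsilon)f$.*

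**Proof:** Let $\beta$ be the least integer with $2^{1-\beta}\le\epsilon/(2n)$. Compute the gates in order on explicit lists of breakpoints. After each gate, round every slope up to the nearest integer with at most $\beta$ significant binary digits. Rounding preserves the order of the slopes, multiplies each by at most $1+\epsilon/(2n)$, and leaves polynomially many distinct slopes. Termwise bounds $s\le\hat s\le\lambda s$ between slope sequences are preserved by sums and by merges. The final slopes, and hence the final values, are thus within a factor $(1+\epsilon/(2n))^n\le1+\epsilon$ of the true ones. **Q.E.D.**

### 6.4 Application to Increasing Subsequences

The *direct sum* $\pi\oplus\sigma$ of two permutations places $\sigma$ to the right of and above $\pi$. The *skew sum* $\pi\ominus\sigma$ places it to the right and below. Let $I_\pi(k)$ be the largest number of entries of $\pi$ that can be covered by $k$ increasing subsequences. By Greene's theorem [Gre74], this is the total length of the first $k$ rows of the Robinson–Schensted shape of $\pi$.

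**Proposition 6.5** *Let $\pi$ be given by a straight–line program of direct and skew sums, starting from the permutation of length one, and let $k$ and $v$ be given in binary. Deciding whether $I_\pi(k)\ge v$ is PSPACE–complete.*

**Proof:** Directly from the definitions,
$$I_{\pi\oplus\sigma}(k)=I_\pi(k)+I_\sigma(k),\qquad I_{\pi\ominus\sigma}(k)=\max_{0\le i\le k}\{I_\pi(i)+I_\sigma(k-i)\}.\tag{6.2}$$
These relations can be evaluated recursively in polynomial space.

For hardness, take a balanced unit circuit with output $f$ and domain $[0,R]$. Replace its input by the permutation of length one, $+$ by $\oplus$, and $\square$ by $\ominus$. By (6.2) and induction, $I(k)$ at each gate is the sum of the $k$ largest terms of its slope sequence, or of all terms if there are fewer than $k$. [Balance ensures that the largest slopes of the two operands of a sum are added to each other.] Hence the resulting permutation $\pi$ satisfies
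$$f(x)=|\pi|-I_\pi(R-x),\qquad x=0,\dots,R.$$
The length $|\pi|$ is computable in polynomial time, so the claim follows from Proposition 6.1. **Q.E.D.**

## References

[BoT93] Booth, H. and Tarjan, R. E., "Finding the minimum–cost maximum flow in a series–parallel network," *J. Algorithms* 15 (1993), 416–446.

[GHLN18] Ganardi, M., Hucke, D., Lohrey, M. and Noeth, E., "Tree compression using string grammars," *Algorithmica* 80 (2018), 885–917.

[Gre74] Greene, C., "An extension of Schensted's theorem," *Advances in Math.* 14 (1974), 254–265.

[HKM09] Halman, N., Klabjan, D., Mostagir, M., Orlin, J. and Simchi–Levi, D., "A fully polynomial–time approximation scheme for single–item stochastic inventory control with discrete demand," *Math. Oper. Res.* 34 (2009), 674–685.

[JaC93] Jain, A. and Chandrasekharan, N., "An efficient parallel algorithm for min–cost flow on directed series–parallel networks," *Proc. 7th International Parallel Processing Symposium* (1993), 188–192.

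[Kar72] Karp, R. M., "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, Plenum, New York, NY (1972), 85–103.

[LeW92] Lengauer, T. and Wagner, K. W., "The correlation between the complexities of the nonhierarchical and hierarchical versions of graph problems," *J. Comput. System Sci.* 44 (1992), 63–93.

[Loh11] Lohrey, M., "Leaf languages and string compression," *Information and Computation* 209 (2011), 951–965.

[MHS98] Marathe, M. V., Hunt, H. B., Stearns, R. E. and Radhakrishnan, V., "Approximation algorithms for PSPACE–hard hierarchically and periodically specified problems," *SIAM J. Comput.* 27 (1998), 1237–1261.

[Roc70] Rockafellar, R. T., *Convex Analysis*, Princeton University Press, Princeton, NJ (1970).

[StM73] Stockmeyer, L. J. and Meyer, A. R., "Word problems requiring exponential time," *Proc. 5th ACM Symposium on Theory of Computing* (1973), 1–9.

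[Tor91] Torán, J., "Complexity classes defined by counting quantifiers," *J. ACM* 38 (1991), 753–774.

[TsL90] Tseng, P. and Luo, Z.–Q., "On computing the nested sums and infimal convolutions of convex piecewise–linear functions," Report LIDS–P–1943, Massachusetts Institute of Technology, Cambridge, MA (1990).

[Wag86] Wagner, K. W., "The complexity of combinatorial problems with succinct input representation," *Acta Inform.* 23 (1986), 325–356.
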